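# Parameter resets needed to accelerate the directional proximal point method along the gradient on quadratic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional proximal point method (DPPM) solves a one-dimensional proximal problem with parameter $t_k$ along a search direction. On strongly convex quadratic functions, letting $t_k$ grow makes it superlinear when conjugate directions are available. This paper studies what the parameter can achieve on such functions when the direction is the negative gradient. Worst-case acceleration remains possible, but only if the parameter is repeatedly *reset*, that is, decreased.

Take the worst case over all dimensions, with Hessian norm and initial distance at most one. For an objective error of $O(k^{-p})$ at every iteration, where $1<p<2$, the optimal number of resets in the first $k$ iterations is $\log\log k/\log(2/p)+O(1)$. The lower bound holds even if the parameters are chosen with full knowledge of the problem. For $p=2$, the optimal number is $\Theta(\log k)$ for prescribed parameters and $\Theta(\log k/\log\log k)$ for adaptive ones. Under a large bound $\kappa$ on the condition number, $o(\log k)$ resets leave the worst-case linear rate at $1-O(1/\kappa)$, whereas $\log_2(k+1)$ resets achieve $1-\Omega(1/\sqrt\kappa)$.

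Finally, on a fixed quadratic function with at least two distinct eigenvalues, a prescribed non-decreasing parameter sequence fails to be superlinear from almost every initial point. We find its exact rate when $\sum t_k^{-2}=\infty$.

## 1 Introduction

Consider the unconstrained minimization of a smooth convex function $f:\mathbb R^n\to\mathbb R$. The proximal point method (PPM) moves from $\mathbf x$ to the minimizer of $f(\mathbf u)+\frac1{2t}\|\mathbf u-\mathbf x\|^2$. The DPPM of Chung, Ho and Hwang [1] restricts this problem to a ray with unit descent direction $\bar{\mathbf p}_k$:

$$
\mathbf x^{k+1}=\mathbf x^k+w_k\bar{\mathbf p}_k,\qquad w_k=\arg\min_{w\ge0}\ \frac{w^2}{2t_k}+f(\mathbf x^k+w\bar{\mathbf p}_k).\tag{1}
$$

The PPM can be made arbitrarily fast by increasing its parameter [4]. It is shown in [1] that the DPPM behaves similarly on strongly convex quadratic functions: if the directions cycle through a conjugate basis and the parameter grows geometrically, convergence is R-superlinear. A conjugate basis, however, already yields the minimizer in $n$ exact line searches. We ask how much of the effect survives with the direction that is always at hand, the negative gradient.

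Throughout the paper, $\bar{\mathbf p}_k=-\nabla f(\mathbf x^k)/\|\nabla f(\mathbf x^k)\|$ and arithmetic is exact. An *instance* is a pair $(Q,\mathbf x^0)$, in any finite dimension, with $Q$ symmetric and

$$
f(\mathbf x)=\tfrac12\mathbf x^\top Q\mathbf x,\qquad 0\prec Q\preceq \mathbf I,\qquad \|\mathbf x^0\|\le1 .
$$

A *rule* assigns a positive sequence $\{t_k\}$ to each instance, and may use $Q$ and $\mathbf x^0$ in any way. It is *prescribed* if the sequence is the same for all instances. An index $j\ge1$ is a *reset* if $t_j<t_{j-1}$, and $r(k)$ counts the resets $j\le k$. For a given rule, put

$$
E(k)=\sup f(\mathbf x^k),\qquad R(k)=\sup r(k),
$$

with suprema over all instances.

We prove the following results.

- We determine the least growth of $R(k)$ that is compatible with $E(k)=O(k^{-p})$ (Theorems 5 and 9). No exponent $p>2$ is attainable, by the classical bound for Krylov methods [11].

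| Exponent | Prescribed rules | Arbitrary rules |
|---|---|---|
| $p=1$ | $0$ | $0$ |
| $1<p<2$ | $\dfrac{\log\log k}{\log(2/p)}+O(1)$ | $\dfrac{\log\log k}{\log(2/p)}+O(1)$ |
| $p=2$ | $\Theta(\log k)$ | $\Theta\Big(\dfrac{\log k}{\log\log k}\Big)$ |

- On instances with spectrum in $[1/\kappa,1]$, where $\kappa>800$, no rule with $o(\log k)$ resets has a worst-case R-linear rate below $1-800/\kappa$. A prescribed rule, depending only on $\kappa$, attains $1-\Omega(1/\sqrt\kappa)$ with at most $\log_2(k+1)$ resets (Theorems 6 and 9).

- Fix $Q$ with extreme eigenvalues $m<M$, and a prescribed sequence with finitely many resets and limit $t\in(0,\infty]$. From almost every initial point, convergence is not R-superlinear. If also $\sum t_k^{-2}=\infty$, the rate from almost every initial point is exactly $\max\{\frac{M-m}{M+m},\frac1{1+tm}\}$ (Theorem 3).

Thus the superlinear rate of [1] cannot be extended to the gradient direction with the same parameters. The obstruction is not instability, since the DPPM decreases $f$ however large $t_k$ is. It comes from a quantity that cannot decrease between resets. Once this quantity is large enough, all steps are short until the next reset.

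Section 2 discusses earlier work, and Section 3 derives the monotone quantity. Section 4 treats a fixed quadratic function. Section 5 proves the worst-case lower bounds, and Section 6 constructs rules that match them. Section 7 concludes.

**Notation:**

- Vectors are in boldface, and $\|\cdot\|$ is the Euclidean norm.
- For a scalar $\beta$, we write $\beta-Q$ for $\beta\mathbf I-Q$.
- $\delta_\lambda$ is the unit mass at $\lambda$.
- $C$ and $c$ are positive constants whose values may change. They never depend on the instance or the iteration count.

## 2 Related works

With the gradient direction, (1) is a proximally regularized steepest descent method of the kind introduced by Iusem and Svaiter [3]. Hwang and Yueh [2] study the DPPM on convex functions, including this choice of direction. Both [1] and [2] state an $O(1/k)$ rate, and both turn to an additional acceleration scheme in order to improve it. We consider (1) without such a scheme.

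The case $t_k=\infty$ is steepest descent with exact line search. Akaike [5] analyzed it by showing that the variance of the spectral distribution of the gradient is non-decreasing; see also Forsythe [6]. Lemma 2 extends this monotonicity to finite, varying parameters, and Theorem 3 follows the pattern of their limit-point arguments. Dai and Yang [7] gave a different step-size that converges to $2/(M+m)$. Raydan and Svaiter [8] observed that relaxing the exact step can greatly improve practical performance.

Acceleration on quadratic functions by Chebyshev step-sizes goes back to Young [9]. Agarwal, Goel and Zhang [10] study the ordering of these steps and the concatenation of schedules of doubling length. Such steps can increase $f$, and their lengths are set directly. In the DPPM, the length of a step also depends on the current Rayleigh quotient, which a prescribed rule does not know.

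For general smooth convex functions, see [12, 13] on acceleration by prescribed step-sizes. Tsai, Fatkhullin, Zhang and He [14] prove lower bounds for guarantees that hold at every iteration. They use a polynomial argument to bound the number of long steps; our Lemma 4 restricts the times at which long DPPM steps can occur. We know of no earlier lower bound on the number of resets.

Epochs of doubly exponential length are a familiar device, for example in batched bandits [15]. Our analytic tools are also classical: the arcsine measure [16], Chebyshev quadrature and Markov's inequality [17], and growth estimates for canonical products [18].

## 3 Characterizing DPP-updates along the gradient

### 3.1 The step-size

Let $\mathbf g^k=Q\mathbf x^k$. If $\mathbf g^k=0$, the iterates stay at the minimizer. Otherwise put

$$
\mathbf z_k=\frac{\mathbf g^k}{\|\mathbf g^k\|},\qquad \rho_k=\mathbf z_k^\top Q\mathbf z_k,\qquad s_k=\frac1{t_k}.
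$$

The optimality condition in (1) is $(s_k+\rho_k)w_k=\|\mathbf g^k\|$. Hence

$$
\mathbf x^{k+1}=\mathbf x^k-\mathbf g^k/\beta_k,\qquad \beta_k=s_k+\rho_k,\tag{2}
$$

and

$$
\mathbf x^k=P_k(Q)\mathbf x^0,\qquad P_k(\lambda)=\prod_{j<k}(1-\lambda/\beta_j).\tag{3}
$$

**Lemma 1.** *Every step satisfies $f(\mathbf x^{k+1})\le f(\mathbf x^k)$ and*

$$
\|\mathbf x^k\|^2-\|\mathbf x^{k+1}\|^2\ \ge\ 2f(\mathbf x^k)/\beta_k\ \ge\ \|\mathbf g^k\|^2/\beta_k^2.\tag{4}
$$

*Proof.* The first claim follows by comparison with $w=0$ in (1). The Cauchy–Schwarz inequality gives $(\mathbf x^\top Q^2\mathbf x)^2\le(\mathbf x^\top Q\mathbf x)(\mathbf x^\top Q^3\mathbf x)$. Therefore $\|\mathbf g^k\|^2\le2\rho_kf(\mathbf x^k)\le2\beta_kf(\mathbf x^k)$. The left side of (4) equals $4f(\mathbf x^k)/\beta_k-\|\mathbf g^k\|^2/\beta_k^2$, so both inequalities follow. ∎

For $t_k\equiv1$ we have $\beta_k\le2$, and summing (4) gives $E(k)\le1/k$. This is the first row of the table.

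### 3.2 A quantity that is monotone between resets

Let $V_k=\|(Q-\rho_k)\mathbf z_k\|^2$ and $\nu_k=(V_k+s_k^2)^{1/2}$. By (2),

$$
\nu_k\mathbf z_{k+1}=(\beta_k-Q)\mathbf z_k,\qquad \frac{\|\mathbf g^{k+1}\|}{\|\mathbf g^k\|}=\frac{\nu_k}{\beta_k}.\tag{5}
$$

Since $\nu_k\ge s_k>0$, no iterate is zero unless $\mathbf x^0=0$. We exclude that trivial case from now on.

**Lemma 2.** *Fix $a\in\mathbb R$, and put*

$$
H_k=V_k-2s_k(\rho_k-a),\qquad \mathbf d_k=\nu_{k+1}\mathbf z_{k+2}-\nu_k\mathbf z_k .
$$

*Then*

$$
\mathbf z_k^\top\mathbf d_k=s_k(\beta_{k+1}-\beta_k)/\nu_k,\qquad \mathbf z_{k+1}^\top\mathbf d_k=s_{k+1}-s_k,\tag{6}
$$

$$
H_{k+1}-H_k=\|\mathbf d_k\|^2-(s_k-s_{k+1})^2+2(s_k-s_{k+1})(\rho_{k+1}-a).\tag{7}
$$

*In particular, if $Q\succeq a\mathbf I$ and $k+1$ is not a reset, then $H_{k+1}\ge H_k$.*

*Proof.* From (5), $\mathbf z_k^\top\mathbf z_{k+1}=s_k/\nu_k$ and $\mathbf z_k^\top(\beta_k-Q)\mathbf z_{k+1}=\nu_k$. Since $\mathbf d_k=(\beta_{k+1}-Q)\mathbf z_{k+1}-\nu_k\mathbf z_k$, these identities give (6). Taking squared norms in $\nu_{k+1}\mathbf z_{k+2}=\mathbf d_k+\nu_k\mathbf z_k$ yields

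$$
\nu_{k+1}^2-\nu_k^2=\|\mathbf d_k\|^2+2s_k(\beta_{k+1}-\beta_k).
$$

Substituting $\nu_j^2=V_j+s_j^2$ and $\beta_j=s_j+\rho_j$, we obtain

$$
V_{k+1}-V_k=\|\mathbf d_k\|^2-(s_k-s_{k+1})^2+2s_k(\rho_{k+1}-\rho_k),
$$

which is equivalent to (7). The last claim holds because $\|\mathbf d_k\|\ge|s_k-s_{k+1}|$ by (6). ∎

## 4 Convergence analysis with finitely many resets

The first result concerns a single quadratic function. Part (i) covers the geometrically increasing parameters of [1], and part (ii) covers constant parameters.

**Theorem 3.** *Let $Q$ have smallest eigenvalue $m>0$ and largest eigenvalue $M>m$. Fix a sequence $\{t_k\}$ with finitely many resets and limit $t\in(0,\infty]$. For Lebesgue-almost every $\mathbf x^0$, the following hold.*

*(i) $\liminf_k\|\mathbf g^{k+1}\|/\|\mathbf g^k\|>0$. Hence convergence is not R-superlinear.*

*(ii) If $\sum_kt_k^{-2}=\infty$, then $\beta_k\to\max\{\frac{M+m}2,\,m+\frac1t\}$ and*

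$$
\lim_{k\to\infty}\|\mathbf x^k\|^{1/k}=\max\Big\{\frac{M-m}{M+m},\ \frac1{1+tm}\Big\}.
$$

*Proof.* See Appendix A. ∎

The two terms are the worst-case rates of steepest descent and of the PPM. With a constant parameter, the DPPM attains the worse of the two from almost every initial point.

## 5 Rate of convergence: lower bounds

Fix a horizon $N$. A finitely supported measure $\sigma$ on $[0,1]$ of mass at most one defines an instance. The matrix $Q$ is diagonal, its entries are the non-zero atoms of $\sigma$, and the coordinates of $\mathbf x^0$ are the square roots of their masses. Since $P_k(0)=1$, Lemma 1 gives

$$
\int P_k^2\,d\sigma=\|\mathbf x^k\|^2+\sigma(\{0\})\le1,\qquad f(\mathbf x^k)=\frac12\int\lambda P_k^2\,d\sigma.\tag{8}
$$

Let $\mu_\Lambda$ be the arcsine probability measure of an interval $\Lambda\subseteq[0,1]$. It is the equilibrium measure of $\Lambda$, and $\Lambda$ has capacity $|\Lambda|/4$. Thus [16]

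$$
\int\log|\lambda-\beta|\,d\mu_\Lambda\ge\log\frac{|\Lambda|}4\quad(\beta\in\mathbb R),\qquad
\int\log\Big|1-\frac\lambda\beta\Big|\,d\mu_\Lambda\ge\log\frac{|\Lambda|}8\quad(\beta>0).\tag{9}
$$

The second inequality follows from the first when $\beta\le2$, and from $1-\lambda/\beta\ge\frac12$ otherwise.

Let $\hat\mu_\Lambda$ be the uniform probability measure on the $N+2$ Chebyshev nodes of $\Lambda$. It agrees with $\mu_\Lambda$ on polynomials of degree at most $2N+3$ [17]. By Jensen's inequality,

$$
\Big(\int P^2\,d\hat\mu_\Lambda\Big)^{1/2}\ge\exp\int\log|P|\,d\mu_\Lambda\qquad(\deg P\le N+1).\tag{10}
$$

### 5.1 When long steps can occur

Put $\eta=1/400$. The resets divide the indices into *runs*, on each of which $s_j$ is non-increasing. The *entry time* of a run is its first index with $s_j\le\eta$, if there is one. Let $\tau_1<\dots<\tau_q$ be the entry times below $N$, so that $q\le r(N)+1$. Define

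$$
\tau_0=0,\qquad \tau_{q+1}=N,\qquad K_i=5\tau_i+4,\qquad W=\bigcup_{i=1}^q[\tau_i,K_i).
$$

**Lemma 4.** *Suppose that $\sigma\ge\frac13\hat\mu_\Lambda$ with $|\Lambda|\ge\frac45$. For any parameters, every $j<N$ outside $W$ satisfies $\beta_j\ge\eta$.*

*Proof.* Suppose that $j<N$ and $\beta_j<\eta$. Then $s_j<\eta$, so the run containing $j$ has an entry time $\tau\le j$. Use Lemma 2 with $a=0$. Since $Q\preceq\mathbf I$,

$$
H_j\le V_j\le\|Q\mathbf z_j\|^2\le\rho_j<\eta .
$$

Hence $H_i<\eta$ for $\tau\le i\le j$. For these $i$,

$$
\nu_i^2=H_i+2s_i\rho_i+s_i^2<4\eta=10^{-2}.
$$

Let $P(\lambda)=\lambda P_\tau(\lambda)\prod_{i=\tau}^{j-1}(\beta_i-\lambda)$. By (5) and $\|\mathbf g^\tau\|\le1$,

$$
\|P(Q)\mathbf x^0\|=\|\mathbf g^\tau\|\prod_{i=\tau}^{j-1}\nu_i\le10^{-(j-\tau)}.
$$

On the other hand, (9) and (10) give

$$
\|P(Q)\mathbf x^0\|\ge3^{-1/2}\cdot5^{-1}\cdot10^{-\tau}\cdot5^{-(j-\tau)}.
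$$

Therefore $2^{j-\tau}\le5\sqrt3\cdot10^\tau<16^{\tau+1}$. This means that $j<5\tau+4$, so $j\in W$. ∎

Call a pair of integers $4\le K\le k\le N$ a *gap* if $[K,k)$ does not meet $W$. For each $0\le i\le q$, either $\tau_{i+1}<K_i$ or $(K_i,\tau_{i+1})$ is a gap. Few resets therefore force a long gap. We next show that little progress is made during a gap.

### 5.2 Convex quadratic functions

**Theorem 5.** *Let $1<p\le2$, and suppose that a rule satisfies $E(k)=O(k^{-p})$. For all sufficiently large $k$:*

*(i) if $p<2$, then $R(k)\ge\log\log k/\log(2/p)-C$;*

*(ii) if $p=2$, then $R(k)\ge c\log k/\log\log k$;*

*(iii) if $p=2$ and the rule is prescribed, then $R(k)\ge c\log k$.*

*The constants depend only on $p$ and the constant in the bound on $E$.*

*Proof.* **Step 1: the sum of the step-sizes.** For every integer $D\ge1$, there is a finitely supported probability measure $\xi_D$ on $[0,1]$ with

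$$
|P'(0)|\le2D^2\int|P|\,d\xi_D\qquad(\deg P\le D).\tag{11}
$$

To see this, let $0=\lambda_0<\dots<\lambda_D=1$ be the extremal points of the Chebyshev polynomial $T_D(1-2\lambda)$, and let $L_j$ be their Lagrange basis. Then $P'(0)=\sum_jL_j'(0)P(\lambda_j)$, and $L_j'(0)$ has sign $(-1)^{j+1}$. Taking $P=T_D(1-2\lambda)$ shows that $\sum_j|L_j'(0)|=2D^2$. We give $\lambda_j$ the mass $|L_j'(0)|/(2D^2)$.

Suppose now that $\sigma\ge\frac13\hat\mu_{[0,1]}$, that $(K,k)$ is a gap, and that $\sigma\ge v\,\xi_D$ for some $v>0$ and $D\ge K$. By (3), $\sum_{j<K}1/\beta_j=|P_K'(0)|$. Combining (8), (11), the Cauchy–Schwarz inequality and Lemma 4, we get

$$
S:=\sum_{j<k}\frac1{\beta_j}\le2D^2v^{-1/2}+400k.\tag{12}
$$

If $0<\lambda\le1/(2S)$, then $P_k(\lambda)\ge1-\lambda S\ge\frac12$. Consequently,

$$
f(\mathbf x^k)\ge\lambda\,\sigma(\{\lambda\})/8\qquad\text{for }0<\lambda\le1/(2S).\tag{13}
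$$

**Step 2: one instance for all parameter sequences.** Take

$$
\sigma=\frac13\hat\mu_{[0,1]}+\sum_{i=1}^{I}\frac{\xi_{2^i}+\delta_{2^{-i}}}{6i^2}.
$$

Its mass is less than one. The integer $I$ depends only on $N$ and is large enough to include the indices used below.

Run the rule on this instance, and let $(K,k)$ be a gap. Choose $D=2^i\in[K,2K)$ and $v=1/(6i^2)$ in (12). This gives $S\le\bar S:=C(K^2+k)\log k$. Next choose $\lambda=2^{-i'}\in(1/(4\bar S),1/(2\bar S)]$. Since $i'\le C\log k$, (13) yields

$$
f(\mathbf x^k)\ge\frac{c}{(K^2+k)\log^3k}.
$$

The hypothesis on $E$ now implies $k^p\le C(K^2+k)\log^3k$. As $p>1$, the term $k\log^3k$ can be absorbed, leaving $k^p\le CK^2\log^3k$. In particular $k\le CK^2$, so $\log k\le C\log K$. With $\gamma=2/p$, every gap therefore satisfies

$$
k\le CK^\gamma\log^3K .
$$

**Step 3: counting resets.** Put $y_i=\log K_i>1$. Whether $\tau_{i+1}<K_i$ or $(K_i,\tau_{i+1})$ is a gap, we have

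$$
y_{i+1}\le\gamma y_i+3\log y_i+C\qquad(0\le i\le q).\tag{14}
$$

Moreover $y_0=\log4$ and $y_{q+1}=\log(5N+4)$.

Suppose that $\gamma>1$. From (14), $y_{i+1}\le Cy_i$, and so $\log y_i\le C(i+1)$. Substituting this back into (14) gives

$$
\gamma^{-i-1}y_{i+1}\le\gamma^{-i}y_i+C(i+1)\gamma^{-i-1}.
$$

The last term is summable in $i$, so $\log N\le C\gamma^{q+1}$. Since $q\le R(N)+1$ and $N$ is arbitrary, (i) follows.

If $\gamma=1$, summing (14) gives $\log N\le C(q+1)\log\log N$ for large $N$. This proves (ii).

**Step 4: prescribed rules.** The gaps no longer depend on the instance, so we may choose an instance for each gap $(K,k)$. Take

$$
\sigma=\tfrac13\big(\hat\mu_{[0,1]}+\xi_K+\delta_\lambda\big),\qquad \lambda=\frac1{8K^2+800k}.
$$

By (12), $S\le4K^2+400k$, and (13) gives $E(k)\ge\lambda/24$. For $p=2$ this implies $k^2\le C(K^2+k)$, hence $k\le CK$. Thus (14) improves to $y_{i+1}\le y_i+C$. It follows that $\log N\le C(q+1)$, which proves (iii). ∎

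### 5.3 Quadratic functions with a bounded condition number

Let $X_m(k)$ and $R_m(k)$ be the suprema of $\|\mathbf x^k\|$ and $r(k)$ over instances with spectrum in $[m,1]$.

**Theorem 6.** *Let $0<m<1/800$. Every rule with $R_m(k)=o(\log k)$ satisfies*

$$
\limsup_{k\to\infty}X_m(k)^{1/k}\ge1-800m .
$$

*Proof.* Fix $B>1$, and take $\sigma=\frac13\hat\mu_{[m,1]}+\frac13\hat\mu_{[m,2m]}$. If no gap satisfies $k\ge BK$, then $K_{i+1}\le6BK_i$ for all $i\le q$, and so $N\le4(6B)^{q+1}$. This is false for large $N$, because $q=o(\log N)$.

Choose such an $N$ and a gap with $k\ge BK\ge4B$. By Lemma 4, the factors of $P_k$ with indices in $[K,k)$ are at least $1-800m$ on $[m,2m]$. Apply (9) to the first $K$ factors and use (10):

$$
\|\mathbf x^k\|\ge3^{-1/2}(m/8)^K(1-800m)^{k-K}.
$$

Hence $X_m(k)^{1/k}\ge3^{-1/(8B)}(m/8)^{1/B}(1-800m)$ for some $k\ge4B$. Let $B\to\infty$. ∎

## 6 Algorithm attaining the lower bounds

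### 6.1 One sweep

Put $u_i=i+\sqrt i$. The following block of $19J\ell$ steps is called a *sweep*. It has no internal reset, because $u_{2J}\le4J$.

> **Algorithm 1: $\mathrm{Sweep}(J,\ell)$**
>
> **Input:** a point $\mathbf x$ and positive integers $J,\ell$.
>
> 1. Take $17J\ell$ DPPM steps with $t=1/16$.
> 2. For $i=2J,2J-1,\dots,1$, take $\ell$ DPPM steps with $t=J^2/u_i^2$. These are the steps of *level* $i$.
>
> **Output:** the last iterate $\mathbf x'$.

By (2), a step of level $i$ contributes the root $u_i^2/J^2+\rho$ to (3), where the Rayleigh quotient $\rho$ is not known in advance. The term $\sqrt i$ provides enough damping to tolerate this displacement, in the following sense.

**Lemma 7.** *There is an absolute integer $i_0\ge2$ with the following property. Let $b_i>0$ satisfy $u_i^2\le b_i^2\le u_i^2+i^{5/4}$ for all $i\ge1$, and put $F_j(u)=\prod_{i\ge j}(1-u^2/b_i^2)$. Then*

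$$
|F_j(u)|\le e^{-1}u^{-3}\qquad\text{whenever } j\ge i_0,\ u>0\text{ and }u^2\ge j^{5/4}/8 .
$$

*Proof.* See Appendix B. ∎

**Proposition 8.** *Let $A=u_{i_0}^2+i_0^{5/4}$ and $J\ge i_0$. Suppose that $\mathrm{Sweep}(J,\ell)$ takes $\mathbf x$ to $\mathbf x'$.*

*(i) The gradient $\mathbf g$ at some iterate of the sweep satisfies $\|\mathbf g\|^2\le A^2J^{-4}(\|\mathbf x\|^2-\|\mathbf x'\|^2)$.*

*(ii) If $Q\succeq m\mathbf I$ and $mJ^2>A$, then $\|\mathbf x'\|\le e^{-\ell}\|\mathbf x\|$.*

*Proof.* Call a step of level $i$ *regular* if its Rayleigh quotient is at most $i^{5/4}/J^2$.

Suppose first that all steps of level at least $i_0$ are regular. A step of level $i_0$ then has $\beta\le A/J^2$, and (i) follows from (4). This case cannot occur under the hypothesis of (ii), since $\beta>m$.

Otherwise, the first irregular step has level $i\ge i_0$. Let it start at $\mathbf y=P(Q)\mathbf x$, where $P$ is the product of the factors $1-\lambda/\beta$ over the preceding steps of the sweep. Put $\theta=i^{5/4}/J^2\ge2/J^2$.

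Divide the preceding steps into $\ell$ groups. Each group has $17J$ steps with $t=1/16$, and one step of every level $h$ with $j\le h\le2J$, where $j\in\{i,i+1\}$ depends on the group. Within a group, put $b_h=J\sqrt\beta$ for its step of level $h$, and $b_h=u_h$ for all other $h$. By regularity, these numbers satisfy the hypothesis of Lemma 7.

Let $\lambda\in[0,1]$ and $u=J\sqrt\lambda\le J$. The $17J$ initial steps of a group have $\beta\in[16,17]$, so their product lies in $[0,e^{-J\lambda}]$. Since $1-y\ge e^{-2y}$ on $[0,\frac14]$,

$$
\prod_{h>2J}\Big(1-\frac{u^2}{u_h^2}\Big)\ge\exp\Big(-2u^2\sum_{h>2J}h^{-2}\Big)\ge e^{-J\lambda}.
$$

The product over the whole group therefore has modulus at most $|F_j(u)|$. If $\lambda\ge\theta/2$, then $u^2\ge i^{5/4}/2\ge\max\{1,j^{5/4}/8\}$. Multiplying the bounds of Lemma 7 over the groups gives

$$
|P(\lambda)|\le e^{-\ell}(J^2\lambda)^{-3/2}\le e^{-1}\qquad(\theta/2\le\lambda\le1).\tag{15}
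$$

For $\lambda<\theta/2$ we have $0\le P(\lambda)\le1$, because every root of $P$ is at least $u_i^2/J^2\ge\theta$.

Let $\omega$ be the squared norm of the projection of $\mathbf x$ onto the eigenspaces with $\lambda\ge\theta/2$, and let $\mathbf g=Q\mathbf y$. Irregularity and (15) give

$$
\theta\|\mathbf g\|^2<\mathbf g^\top Q\mathbf g\le\tfrac\theta2\|\mathbf g\|^2+e^{-2\ell}J^{-6}\omega .
$$

Hence $\|\mathbf g\|^2\le e^{-2\ell}J^{-4}\omega$. The bounds on $P$ and Lemma 1 also give

$$
\|\mathbf x\|^2-\|\mathbf x'\|^2\ge\|\mathbf x\|^2-\|\mathbf y\|^2\ge(1-e^{-2})\omega\ge e^{-2\ell}\omega .
$$

As $A\ge1$, this proves (i). For (ii), use $\|\mathbf x'\|\le\|\mathbf y\|\le\|\mathbf g\|/m\le e^{-\ell}\|\mathbf x\|/(mJ^2)$. ∎

### 6.2 Concatenating sweeps

**Theorem 9.** *(i) For $1<p\le2$, there is a prescribed rule with $E(k)=O(k^{-p})$. It satisfies $R(k)\le\log\log k/\log(2/p)+O(1)$ if $p<2$, and $R(k)\le\log_2(k+1)$ if $p=2$.*

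*(ii) There is a rule, using only the norms of past gradients, with $E(k)=O(k^{-2})$ and $R(k)=O(\log k/\log\log k)$.*

*(iii) For each $m\in(0,1]$, there is a prescribed rule with $R_m(k)\le\log_2(k+1)$ and $X_m(k)\le\exp(1-ck\sqrt m)$, where $c>0$ is absolute.*

*Proof.* For (i) and (ii), run $\mathrm{Sweep}(J_1,1),\mathrm{Sweep}(J_2,1),\dots$, with $J_1=i_0$ and $J_{i+1}\ge2J_i$. The resets occur at $k_i=19(J_1+\dots+J_i)$.

Let $G_i\in(0,1]$ be the smallest gradient norm in sweep $i$, and let $\Delta_i$ be the decrease of $\|\mathbf x\|^2$ during that sweep. By Proposition 8,

$$
G_i^2\le A^2J_i^{-4}\Delta_i,\qquad \sum_i\Delta_i\le1.\tag{16}
$$

The values of $f$ are non-increasing, and $f(\mathbf x)\le\frac12\|\mathbf x\|\|Q\mathbf x\|$. Hence, for $k_i\le k<k_{i+1}$,

$$
r(k)=i,\qquad f(\mathbf x^k)\le G_i/2,\qquad J_i\le k\le38J_{i+1}.\tag{17}
$$

The iterations $k<k_1$ affect only the constants.

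(i) Take $J_{i+1}=2\lceil J_i^{2/p}\rceil$. By (16) and (17), $f(\mathbf x^k)\le A/(2J_i^2)\le Ck^{-p}$. For $p<2$, the bound on resets follows from $\log k\ge\log J_i\ge(2/p)^{i-1}\log2$. For $p=2$, it follows from $k\ge J_i\ge2^i$.

(ii) Take $J_{i+1}=\max\{2J_i,\lceil G_i^{-1/2}\rceil\}$. Then $G_iJ_{i+1}^2\le4A$, so (17) gives $f(\mathbf x^k)\le Ck^{-2}$. Moreover,

$$
(J_h/J_{h+1})^4\le J_h^4G_h^2\le A^2\Delta_h .
$$

Multiply over $h\le i$ and apply the inequality of arithmetic and geometric means. This gives $J_{i+1}\ge(i/A^2)^{i/4}$. By (17), $r(k)=O(\log k/\log\log k)$, uniformly over instances.

(iii) Take $J=\max\{i_0,\lfloor\sqrt{A/m}\rfloor+1\}\le C/\sqrt m$, and run $\mathrm{Sweep}(J,\ell)$ for $\ell=1,2,4,\dots$. If exactly $i$ sweeps are complete at iteration $k$, then

$$
19J(2^i-1)\le k<38J\,2^i.
$$

Thus $r(k)=i\le\log_2(k+1)$. Proposition 8(ii) and Lemma 1 give $\|\mathbf x^k\|\le e^{1-2^i}\le e^{1-k/(38J)}$. ∎

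## 7 Conclusions

Along the negative gradient, increasing the proximal parameter does not by itself improve the worst-case exponent of the DPPM. On quadratic functions, every exponent $p\in(1,2]$ can be reached through resets. We determined the number of resets up to an additive constant for $p<2$, and up to a constant factor for $p=2$. Adaptivity changes the order of this number only at $p=2$.

The lower bounds apply to every class of functions that contains our instances, including smooth convex functions. The instances in Section 5 have dimension growing with the horizon, whereas Theorem 3 holds in every fixed dimension $n\ge2$. The upper bounds are proved only for quadratic functions in exact arithmetic, and we have not optimized their constants. We do not know whether similar laws hold for other inexpensive directions, such as the momentum directions tested in [1].

## References

[1] M.-Y. Chung, J. Ho and W.-L. Hwang, "Unconstrained optimization using the directional proximal point method," arXiv:2204.13370, 2022.

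[2] W.-L. Hwang and C.-W. Yueh, "Directional proximal point method for convex optimization," arXiv:2312.02612, 2023.

[3] A. N. Iusem and B. F. Svaiter, "A proximal regularization of the steepest descent method," *RAIRO Operations Research*, vol. 29, pp. 123–130, 1995.

[4] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM J. Control Optim.*, vol. 29, 1991.

[5] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, vol. 11, 1959.

[6] G. E. Forsythe, "On the asymptotic directions of the $s$-dimensional optimum gradient method," *Numer. Math.*, vol. 11, 1968.

[7] Y.-H. Dai and X. Q. Yang, "A new gradient method with an optimal stepsize property," *Comput. Optim. Appl.*, vol. 33, 2006.

[8] M. Raydan and B. F. Svaiter, "Relaxed steepest descent and Cauchy–Barzilai–Borwein method," *Comput. Optim. Appl.*, vol. 21, 2002.

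[9] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, 1953.

[10] N. Agarwal, S. Goel and C. Zhang, "Acceleration via fractal learning rate schedules," arXiv:2103.01338, 2021.

[11] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization," arXiv:2309.16530, 2023.

[13] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[14] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He, "Lower bounds for anytime acceleration of gradient descent," arXiv:2607.02053, 2026.

[15] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

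[17] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[18] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

## Appendix A: Theorem 3

**The extreme components survive.** For almost every $\mathbf x^0$, its components in the eigenspaces of $m$ and $M$ are non-zero. The first never vanishes, since $\beta_k>m$. The second is annihilated at step $k$ only if $\beta_k=M$.

If $s_k\ge M-m$ and the second component is still present, then $\rho_k>m$ and $\beta_k>M$. If $s_k<M-m$, note that $\beta_k-M$ is a real-analytic function of $\mathbf x^0$ on the connected set $\mathbb R^n\setminus\{0\}$. It is non-zero at an eigenvector for $m$, so its zero set is null. After discarding countably many null sets, we may assume that both components are non-zero for all $k$.

**Consequences of Lemma 2.** Put $s=1/t=\lim s_k$ and take $a=m$. The sequence $H_k$ is bounded and eventually non-decreasing, so it converges. Also $\sum(s_k-s_{k+1})^2<\infty$. By (7), $\sum\|\mathbf d_k\|^2<\infty$. As $\nu_k$ is bounded, (5) and (6) give

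$$
\sum_ks_k^2(\beta_{k+1}-\beta_k)^2<\infty,\qquad
\big[(\beta_{k+1}-Q)(\beta_k-Q)-\nu_k^2\big]\mathbf z_k=\nu_k\mathbf d_k\to0.\tag{18}
$$

We will use the fact that a bounded real sequence converges if it has finitely many limit points and its increments tend to zero.

**The case $s>0$.** Since $\nu_k\ge s_k$ and $\beta_k$ is bounded, (i) follows from (5). By (18), $\beta_{k+1}-\beta_k\to0$, and every limit point $(\mathbf z,\beta,\nu)$ of $(\mathbf z_k,\beta_k,\nu_k)$ satisfies $(\beta-Q)^2\mathbf z=\nu^2\mathbf z$.

If $\mathbf z$ is an eigenvector with eigenvalue $\lambda$, then $\beta=\lambda+s$. Otherwise $\mathbf z$ has components for two distinct eigenvalues, and $\beta$ is their midpoint. So $\beta_k$ has finitely many limit points, and it converges.

**The case $s=0$.** Here $V_k\to V:=\lim H_k$. We claim that $V>0$. If $V=0$, then $H_k\le0$ for large $k$. Let $\varepsilon$ be the distance from $m$ to the next distinct eigenvalue, and put $h_k=\rho_k-m>0$. For large $k$,

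$$
\varepsilon h_k-h_k^2\le\|(Q-m)\mathbf z_k\|^2-h_k^2=V_k\le2s_kh_k .
$$

Thus eventually $h_k\ge\varepsilon/2$, while $\nu_k\to0$. By (5), the component of $\mathbf z_k$ for $m$ is multiplied at step $k$ by $(\beta_k-m)/\nu_k\to\infty$. This is impossible for a non-zero component of a sequence of unit vectors. Hence $\nu_k\to\sqrt V>0$, and (i) follows.

Since $\mathbf d_k\to0$, we now have $\mathbf z_{k+2}-\mathbf z_k\to0$, and so $\rho_{k+2}-\rho_k\to0$. By (18), each limit point $\mathbf z$ of $\mathbf z_k$ is annihilated by a monic quadratic polynomial in $Q$. As $V>0$, it has components for exactly two eigenvalues $\lambda<\lambda'$. Its Rayleigh quotient $\rho$ then solves $(\rho-\lambda)(\lambda'-\rho)=V$.

There are finitely many such $\rho$, so $\rho_{2k}$ and $\rho_{2k+1}$ both converge. Thus $|\beta_{k+1}-\beta_k|$ has a limit. If $\sum s_k^2=\infty$, this limit is zero by (18), and $\beta_k$ converges.

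**The limit.** Under the hypothesis of (ii), we have shown that $\beta_k\to\beta\ge m+s$. Suppose that $\beta<(M+m)/2$. Then $M$ is the unique maximizer of $|\beta-\lambda|$ on the spectrum, so (5) forces $\rho_k\to M$. This gives $\beta=M+s$, a contradiction. If $\beta>(M+m)/2$, the same argument gives $\rho_k\to m$ and $\beta=m+s$. Therefore $\beta=\max\{(M+m)/2,\,m+s\}$.

Finally, the component of $\mathbf x^k$ for $m$ is multiplied at step $k$ by $1-m/\beta_k\to1-m/\beta$, and $|1-\lambda/\beta|\le1-m/\beta$ for every eigenvalue $\lambda$. Hence $\|\mathbf x^k\|^{1/k}\to1-m/\beta$, which is the stated rate. ∎

## Appendix B: Lemma 7

All constants in this proof are absolute. The hypothesis gives $0\le b_i-u_i\le i^{1/4}/2$. Hence $i\le b_i\le3i$ and $0\le\sqrt{b_i}-\sqrt i<1$.

**Counting the zeros.** Let $Z(b)=\#\{i:b_i\le b\}$ and $\psi(b)=b-\sqrt b$. The function $\psi$ is increasing on $[1,\infty)$, and

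$$
|\psi(b_i)-i|=\big|(b_i-u_i)-(\sqrt{b_i}-\sqrt i)\big|\le i^{1/4}.
$$

Let $b\ge1$. If $b_i\le b$, then $i\le\psi(b)+b^{1/4}$. If $i\le\psi(b)-b^{1/4}$, then $b_i\le b$. For $b<1$ we have $Z(b)=0$ and $|\psi(b)|\le b^{1/4}$. Consequently,

$$
|Z(b)-\psi(b)|\le2b^{1/4}\qquad(b>0).\tag{19}
$$

**The full product.** We use the standard integral representation of a canonical product [18]. Let $u\ge2$ and $\zeta=1+\mathrm iu$, where $\mathrm i^2=-1$. For $b>0$,

$$
|b^2+\zeta^2|=|b-u+\mathrm i|\,|b+u-\mathrm i|\ge|b^2-u^2|.
$$

Put $\Phi(b)=2\zeta^2/(b(b^2+\zeta^2))$. Since $\log|1+\zeta^2/b_i^2|=\operatorname{Re}\int_{b_i}^\infty\Phi(b)\,db$, Fubini's theorem gives

$$
\log|F_1(u)|\le\operatorname{Re}\int_0^\infty Z(b)\Phi(b)\,db .
$$

For $0<\alpha<2$,

$$
\int_0^\infty b^\alpha\Phi(b)\,db=\frac{\pi\zeta^\alpha}{\sin(\pi\alpha/2)}.
$$

This is the beta integral when $\zeta>0$, and it extends analytically to $\operatorname{Re}\zeta>0$. As $\operatorname{Re}\zeta^{1/2}=\sqrt{(|\zeta|+1)/2}\ge\sqrt{u/2}$,

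$$
\operatorname{Re}\int_0^\infty\psi(b)\Phi(b)\,db=\pi-\pi\sqrt2\operatorname{Re}\zeta^{1/2}\le\pi-\pi\sqrt u .
$$

On the intervals $(0,u/2]$, $[u/2,2u]$ and $[2u,\infty)$, the modulus $|\Phi(b)|$ is at most $8/b$, $8/|b-u+\mathrm i|$ and $8u^2/b^3$, respectively. By (19), replacing $\psi$ with $Z$ changes the integral by $O(u^{1/4}\log u)$. Hence, for all sufficiently large $u$,

$$
|F_1(u)|\le e^{-\sqrt u}.\tag{20}
$$

**The tails.** Since $F_j$ does not involve $b_i$ for $i<j$, we may assume that $b_i=u_i$ for those $i$.

If $u\ge\sqrt2\,u_j$, each factor with $i<j$ has modulus at least one. Thus $|F_j(u)|\le|F_1(u)|$, and (20) applies.

If $u<\sqrt2\,u_j$, every factor of $F_j$ has modulus at most one, and $u<3j$. Each of the $3j$ factors with $3j\le i<6j$ lies between $0$ and $\exp(-u^2/(18j)^2)$. Using $j\le(8u^2)^{4/5}$, we get

$$
|F_j(u)|\le\exp\Big(-\frac{u^2}{108j}\Big)\le\exp(-cu^{2/5}).
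$$

In both cases the bound is at most $e^{-1}u^{-3}$ once $u$ exceeds an absolute constant. Since $u^2\ge i_0^{5/4}/8$, a sufficiently large $i_0$ ensures this. ∎
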